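\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{Rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\codim}{codim}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\CF}{\mathcal F}
\newcommand{\CM}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Finite-Time Central Limit Theorem for Discrete Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The central limit theorem of Bu, Gu, and Jaffe says that repeated quantum convolution of a zero-mean $n$-qudit state converges to a stabilizer state. Their rate is the magic gap, which can be arbitrarily small. We prove that the stabilizer states are reached exactly, in a time that does not depend on the state. For each prime $d$ there is a constant $C_d$ such that every convolution, with nonzero weights, of at least $C_d\log^3(2n)$ arbitrary $n$-qudit states is a convex combination of pure stabilizer states. This covers the discrete beam splitter and the multi-input convolution of qubits. We deduce a version for the beam splitter convolution of channels, and an extremality property of stabilizer states. The proof combines an uncertainty principle, the polynomial method, and a mixing estimate that we derive from the polynomial Freiman--Ruzsa theorem.
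\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In classical probability, normalized sums of independent random variables approach a Gaussian. Cushen and Hudson proved the corresponding statement for continuous-variable quantum systems~\cite{CH}. For $n$ qudits of prime dimension $d$, Bu, Gu, and Jaffe~\cite{BGJ1} defined a convolution $\boxtimes$ for which the role of the Gaussians is taken by stabilizer states. As in their work, a \emph{stabilizer state} is a convex combination of pure stabilizer states, and any other state is said to have \emph{magic}.

Their central limit theorem concerns the $N$-th iterate of the beam splitter convolution of a zero-mean state $\rho$. It reads
\begin{equation}\label{eq:BGJ}
\|\boxtimes^N\rho-\CM(\rho)\|_2\le(1-MG(\rho))^N\,\|\rho-\CM(\rho)\|_2\;.
\end{equation}
The mean state $\CM(\rho)$ is the stabilizer state that keeps only the Weyl coefficients of $\rho$ of modulus one. For $\rho\neq\CM(\rho)$, the magic gap $MG(\rho)$ is one minus the largest modulus among the other coefficients. The same authors later treated qubits~\cite{BGJ2}, and obtained convergence in relative entropy, R\'enyi relative entropy, and trace distance~\cite{BGJ3}. Goodarzi~\cite{Goo} introduced convolutions with general weights and proved submodularity of their entropies.

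These rates are all governed by the magic gap. Even for pure states with a constant gap, the trace-distance bounds can need order $n$ steps to become nontrivial. Some dependence on the state is unavoidable if the target is $\CM(\rho)$. For example, $\rho=(1-\eps)|0\rangle\langle0|+\eps I/d^n$ needs order $1/\eps$ steps to approach $\CM(\rho)=I/d^n$. But this slow walk takes place entirely among stabilizer states. We show that, after a short initial period, the same holds for every input.

\subsection{Main Results}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
&\bf \cite{BGJ1,BGJ2,BGJ3}&\bf This work\\ \hline
Inputs&copies of one state&arbitrary states\\ \hline
Conclusion&$\eps$-close to a stabilizer state&equal to a stabilizer state\\ \hline
Number of inputs&$O\big((n+\log\frac1\eps)/MG(\rho)\big)$&$O(\log^3(2n))$\\ \hline
\end{tabular}
\vskip5pt
\caption{Comparison for fixed $d$, with closeness in trace distance.}
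\end{table}

\begin{enumerate}[(1)]
\item In Theorem~\ref{thm:main} we prove that a convolution of at least $C_d\log^3(2n)$ states, in the sense of Definition~\ref{def:conv}, is a stabilizer state. In particular $\boxtimes^N\rho$ has no magic once $N\ge C_d\log^3(2n)$, for every $\rho$ and every beam splitter with nonzero parameters.

\item Theorem~\ref{thm:lag} gives the mechanism. Convolving with sufficiently many blocks of inputs is the same as dephasing in a random stabilizer basis and applying a random Weyl operator.

\item In Corollary~\ref{cor:ext} we show that pure stabilizer states maximize every nonnegative combination of the quantities $|\Xi_\rho(x)|^{2M}$, for a fixed integer $M\ge C_d\log^3(2n)$. Corollary~\ref{cor:chan} treats the beam splitter convolution of channels.

\item We do not know the optimal number of inputs. Proposition~\ref{prop:bog} shows that a bound independent of $n$, for qubits, would imply the polynomial Bogolyubov conjecture, which is open~\cite{HKL}.
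\end{enumerate}

A small distance to the stabilizer states does not give exact membership, because the output can lie arbitrarily close to the boundary of that set. We therefore work with pointwise relative errors. In \S\ref{sec:block} we write the convolution as a random displacement in phase space. An uncertainty principle shows that no value of this displacement, however unlikely, has a dominant representation as a sum. In \S\ref{sec:mix} we prove a classical mixing estimate. In \S\ref{sec:exact} we combine the two and absorb the remaining error.

\begin{Rem}
The main external input is the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners, and Tao~\cite{GGMT1,GGMT2}, whose use of sums and fibres we also borrow. Lemma~\ref{lem:ratio} is a counterpart, for entropy deficiency, of a theorem of Cohen and Zakharov on moderate doubling over $\Z_2$~\cite{CZ}. The closest classical relative of \S\ref{sec:exact} that we know is due to Chattopadhyay and Liao~\cite{CL}: a sum of two sources with small doubling is approximately a mixture of affine sources. Channels whose outputs have no magic are studied in~\cite{PGFS}.
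\end{Rem}

\section{Preliminaries}\label{sec:pre}

Throughout, $d$ is prime and logarithms have base $d$. Constants depend only on $d$ unless we say otherwise. All vector spaces are finite-dimensional over $\Z_d$. A \emph{flat} is an affine subspace, and $u_F$ is the uniform distribution on the flat $F$. A \emph{quotient} is a linear surjection $\pi$, and $\dim\pi$ is the dimension of its range. For a subspace $W$, we write $\pi_W$ for the quotient with kernel $W$, and $U_W$ for a uniform element of $W$.

The phase space is $V^n=\Z_d^n\times\Z_d^n$, with the form $[(\vec p,\vec q),(\vec p\,',\vec q\,')]=\vec p\cdot\vec q\,'-\vec q\cdot\vec p\,'$. A subspace $S$ is \emph{isotropic} if $S\subseteq S^\perp$, and \emph{Lagrangian} if $S=S^\perp$. Put $\chi(k)=\exp(2\pi ik/d)$. The Weyl operators $w(x)$, $x\in V^n$, are tensor products of the operators $\chi(-2^{-1}pq)Z^pX^q$ for odd $d$, and of $i^{-pq}Z^pX^q$ for $d=2$. The characteristic function of a state is $\Xi_\rho(x)=\Tr[\rho\,w(x)^\dagger]$. It satisfies
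\begin{equation}\label{eq:pars}
\sum_x|\Xi_\rho(x)|^2=d^n\Tr[\rho^2]\le d^n\;.
\end{equation}
For every symplectic map $g$, some Clifford unitary conjugates each $w(x)$ to $w(gx)$, up to a sign when $d=2$.

\begin{Def}[\bf Convolution of $N$ states]\label{def:conv}
Let $\rho_1,\dots,\rho_N$ be $n$-qudit states. For odd $d$, let $b_1,\dots,b_N\in\Z_d$ be nonzero weights with $\sum_jb_j^2=1$. The convolution is the state $\omega$ with
\[
\Xi_\omega(x)=\prod_{j=1}^N\Xi_{\rho_j}(b_jx)\;.
\]
For $d=2$, let $N$ be odd. The convolution is the state $\omega$ with
\[
\Xi_\omega(\vec p,\vec q)=(-1)^{\frac{N-1}2\vec p\cdot\vec q}\prod_{j=1}^N\Xi_{\rho_j}(\vec p,\vec q)\;.
\]
\end{Def}

For odd $d$ this defines a state because the operators $\bigotimes_jw(b_jx)$ obey the same relations as the $w(x)$; see \cite[Theorem 3.2]{Goo}. The qubit convolution is that of \cite{BGJ2}. The beam splitter of \cite{BGJ1} has parameters with $s^2+t^2=1$, and we always assume $s,t\ne0$, which is possible for $d\ge7$. It satisfies $\Xi_{\rho\boxtimes\sigma}(x)=\Xi_\rho(sx)\Xi_\sigma(tx)$. So Definition~\ref{def:conv} includes all iterated beam splitters, with any bracketing and with varying parameters. The state $\boxtimes^N\rho$ in \eqref{eq:BGJ} has the $N+1$ weights $s^N,s^{N-1}t,\dots,st,t$.

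For a function $p$ on $V^n$, let $\hat p(x)=\sum_yp(y)\chi([y,x])$. If $p$ is a probability distribution, the channel $\Lambda_p(\sigma)=\sum_yp(y)w(y)\sigma w(y)^\dagger$ satisfies
\begin{equation}\label{eq:weyl}
\Xi_{\Lambda_p(\sigma)}=\hat p\;\Xi_\sigma\;.
\end{equation}
On a general vector space, $\hat\mu(\xi)=\sum_y\mu(y)\chi(\xi(y))$ for $\xi$ in the dual space.

We write $H$, $I$, and $D$ for Shannon entropy, mutual information, and relative entropy. The Gibbs inequality says that, for $\Phi\ge0$,
\begin{equation}\label{eq:gibbs}
\E\log\Phi(A)\le D(A\|B)+\log\E\Phi(B)\;.
\end{equation}
The Ruzsa distance is $\mathrm d[A;B]=H(A-B)-\frac12H(A)-\frac12H(B)$, computed with independent copies. It is symmetric and nonnegative, and satisfies the triangle inequality. We use three known results.

\begin{lem}[{\bf Polynomial Freiman--Ruzsa theorem} {\cite[Theorem 1.3]{GGMT2}}]\label{lem:pfr}
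There is a constant $C$ such that, for random variables $A,B$ in a vector space over $\Z_d$, some subspace $W$ satisfies $\mathrm d[A;U_W]\le C\,\mathrm d[A;B]$.
\end{lem}

\begin{lem}[\bf Discrete Brascamp--Lieb inequality \cite{Chr}]\label{lem:bl}
Let $\phi_i:G\to G_i$ be linear maps and $q\ge1$. Suppose $q\dim E\le\sum_i\dim\phi_i(E)$ for every subspace $E\subseteq G$. Then, for all $f_i\ge0$,
\[
\sum_{\xi\in G}\prod_if_i(\phi_i\xi)\le\prod_i\Big(\sum_{\xi\in G_i}f_i(\xi)^q\Big)^{1/q}\;.
\]
\end{lem}

\begin{lem}[\bf Reed--Muller codes \cite{DGM}]\label{lem:rm}
Let $P:\Z_d^v\to\Z_d$ be a nonzero function, and let $r\ge0$ be an integer.
\begin{enumerate}[(1)]
\item If $\sum_xP(x)Q(x)=0$ for all polynomials $Q$ of degree less than $(d-1)r$, then $P$ is given by a polynomial of degree at most $(d-1)(v-r)$.
\item If $P$ is given by a polynomial of degree at most $(d-1)r$, then its support has at least $d^{v-r}$ points.
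\end{enumerate}
\end{lem}

\section{Block laws}\label{sec:block}

A \emph{pattern} $(a_1,\dots,a_\ell)$ is either $(1,-1)$ or, for odd $d$, a tuple $(b,\dots,b)$ of $d$ equal nonzero entries. We fix one pattern. None of our constants depend on it.

\begin{Def}[\bf Block law]
The block law of the $n$-qudit states $\sigma_1,\dots,\sigma_\ell$ is the function $p$ on $V^n$ with $\hat p(x)=\prod_j\Xi_{\sigma_j}(a_jx)$.
\end{Def}

A block law is a probability distribution. Indeed, $x\mapsto w(x)\otimes\overline{w(x)}$ is a unitary representation of the group $V^n$, and for odd $d$ so is $x\mapsto w(bx)^{\otimes d}$. The number $\hat p(-x)$ is the expectation of this representation in the state $\sigma_1\otimes\sigma_2^T$, respectively $\bigotimes_j\sigma_j$. So $\hat p$ is positive definite, and $\hat p(0)=1$.

\begin{lem}[\bf Properties of block laws]\label{lem:block}
\leavevmode
\begin{enumerate}[(1)]
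\item A block law on $V^n$ is pointwise at most $d^{-n}$.
\item Tensor products and symplectic images of block laws are block laws.
\item Let $S$ be isotropic of dimension $k$, and identify $S^\perp/S$ symplectically with $V^{n-k}$. Let $X$ have a block law. Conditionally on any event $X\in y+S^\perp$ of positive probability, the law of $(X-y)\bmod S$ is a mixture of translates of block laws on $V^{n-k}$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Keep two factors of $\hat p$, and apply Cauchy--Schwarz and \eqref{eq:pars}. This gives $p(y)\le d^{-2n}\sum_x|\hat p(x)|\le d^{-n}$.

(2) Take tensor products of the states, or conjugate all of them by one Clifford unitary. For $d=2$ the signs from the two factors cancel.

(3) By (2) we may assume $V^n=\Z_d^k\times\Z_d^k\times V^{n-k}$ and $S=\{(z,0,0)\}$, so that $S^\perp=\{(z,0,v)\}$. Measure the first $k$ qudits of each $\sigma_j$ in the computational basis. Let $m_j$ be the outcome and $\sigma_{j,m_j}$ the state of the other qudits. Then
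\[
\hat p(z,0,v)=\E\Big[\chi\Big(-z\cdot\sum_ja_jm_j\Big)\prod_j\Xi_{\sigma_{j,m_j}}(a_jv)\Big]\;.
\]
If $X=(X_1,X_2,X_3)$, the left side is $\E\chi(-z\cdot X_2+[X_3,v])$. So $(X_2,X_3)$ can be sampled by drawing the $m_j$, setting $X_2=\sum_ja_jm_j$, and drawing $X_3$ from the block law of the $\sigma_{j,m_j}$. Conditioning on $X_2$ only changes the distribution of the $m_j$.
\end{proof}

\begin{prop}[\bf Uncertainty principle for sums]\label{prop:unc}
Let $p_1,\dots,p_M$ be block laws on $V^n$, where $d$ divides $M$. For all $x_1,\dots,x_M\in V^n$,
\[
p_1(x_1)\cdots p_M(x_M)\le d^{-(M-2)n}\,(p_1*\dots*p_M)(x_1+\dots+x_M)\;.
\]
\end{prop}

\begin{proof}
The product $p_1\otimes\dots\otimes p_M$ is a block law on $V^{Mn}$. The diagonal $S=\{(x,\dots,x)\}$ has dimension $2n$, and it is isotropic because $d$ divides $M$. The cosets of $S^\perp$ are the level sets of $x_1+\dots+x_M$. By parts (3) and (1) of Lemma~\ref{lem:block}, given the sum, each coset of $S$ has probability at most $d^{-(Mn-2n)}$. Hence so does each point.
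\end{proof}

\section{Mixing of spread distributions}\label{sec:mix}

This section is classical. A \emph{density} is a nonnegative function on a vector space $G$. Means, norms, and convolutions of densities refer to the uniform probability measure, so the density of a distribution $\mu$ is $|G|\mu$.

\begin{Def}[\bf Spread]
A density $\Phi$ is $\gamma$-spread if $\E_G[\Phi1_F]\le d^{-\gamma\codim F}$ for every flat $F$. A distribution $\mu$ is $\gamma$-spread if its density is, that is, if $\mu(F)\le d^{-\gamma\codim F}$.
\end{Def}

This property is preserved by quotients and by convolution with a probability density. It is also preserved by tensor products: project a flat to the first factor, and note that the codimensions of the image and of the fibres add. If $\mu$ is a $\gamma$-spread distribution, then for every random variable $A$ and quotient $\pi$,
\begin{equation}\label{eq:spread}
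\gamma\dim\pi\le-\E\log(\pi\mu)(\pi A)\le H(\pi A)+D(A\|\mu)\;.
\end{equation}

\begin{thm}[\bf Fourier decay]\label{thm:mix}
For $\gamma\in(0,1]$ and $\eta>0$ there is $C=C(d,\gamma,\eta)$ with the following property. If $\mu$ is a $\gamma$-spread distribution on a space of dimension at most $m$, where $m\ge1$, then $\sum_\xi|\hat\mu(\xi)|^q\le1+\eta$ for all $q\ge C\log^2(2m)$.
\end{thm}

\subsection{Sums and fibres}

A \emph{labelled variable} is a random element $X$ of $G$ together with a finitely valued random variable $Z$, its label. Its \emph{deficiency} is
\[
K(X)=\dim G-H(X\mid Z)\;.
\]
An ordinary random variable has a constant label. Primes denote independent copies, including the label. For independent $X$ and $Y$, the variable $X\pm Y$ carries both labels. The \emph{fibre} $X\wedge Y$ is $X$, labelled by both labels and by $X-Y$. The chain rule gives
\begin{equation}\label{eq:chain}
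K(X\wedge Y)+K(X-Y)=K(X)+K(Y)\;.
\end{equation}
For independent copies $X_1,\dots,X_j$ of $X$, let $X^{*j}$ be their sum. Let $X^{\wedge j}$ be $X_1$, labelled by all labels and all differences $X_1-X_i$.

The sequence $K(X^{*j})$ is nonincreasing and convex in $j$, by the Kaimanovich--Vershik inequality~\cite{KV}. The number $K(X^{\wedge j})$ is the mutual information between $U_G$ and the $j$ observations $(U_G+X_i,Z_i)$, which are i.i.d.\ given $U_G$. Hence it is concave in $j$, and at most $jK(X)$. We also have
\begin{equation}\label{eq:growth}
K(Y^{\wedge j})\le K(X)+j\big(K(Y)-K(X+Y)\big)\;.
\end{equation}
To see this, condition on all labels. Then $K(Y^{\wedge j})-K(X+Y^{\wedge j})$ equals $I(X;X+Y_1,\dots,X+Y_j)$. This is at most $jI(X;X+Y)=j(K(Y)-K(X+Y))$. Finally, $K(X+Y^{\wedge j})\le K(X)$.

\begin{lem}\label{lem:sub}
There is a constant $C_0$ with the following property. Let $X$ have label $Z$, and put $\partial=K(X)-K(X-X')$. Then some quotient $\pi$ satisfies
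\[
H(\pi X\mid Z)\le C_0\partial\qquad\text{and}\qquad K(X)\le\dim\pi+C_0\partial\;.
\]
\end{lem}

\begin{proof}
Let $X_z$ be $X$ conditioned on $Z=z$, so that $\partial=\E_{z,z'}\mathrm d[X_z;X_{z'}]$. Choose $z'$ with $\E_z\mathrm d[X_z;X_{z'}]\le\partial$. Some $z$ has $\mathrm d[X_z;X_{z'}]\le\partial$, so Lemma~\ref{lem:pfr} gives $W$ with $\mathrm d[X_{z'};U_W]\le C\partial$. By the triangle inequality, $\E_z\mathrm d[X_z;U_W]\le(C+1)\partial$. For $\pi=\pi_W$,
\[
2\,\E_z\mathrm d[X_z;U_W]=H(\pi X\mid Z)+\big(K(X)-K(\pi X)\big)\;.
\]
Both terms are nonnegative, and $K(\pi X)\le\dim\pi$.
\end{proof}

Call $X$ \emph{symmetric} if its conditional law given the label, viewed as a random measure, has the same distribution as that of $-X$. Sums and fibres of symmetric variables are symmetric. Let $\mathcal N_h$ be the class of symmetric labelled variables, on all spaces, such that
\[
K(\pi(X^{\wedge2^h}))\le\tfrac12\dim\pi\quad\text{for every quotient }\pi\;.
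\]

\begin{lem}\label{lem:ratio}
For every $\delta>0$ there is $h$ such that $K(X+X')\le\delta K(X)$ for all $X\in\mathcal N_h$.
\end{lem}

\begin{proof}
When $K(X)>0$, put $\theta(X)=K(X+X')/K(X)$. The classes $\mathcal N_h$ decrease with $h$, so the suprema of $\theta(X)$ over them decrease to a limit $\theta$. For $X\in\mathcal N_0$, Lemma~\ref{lem:sub} gives $\dim\pi\le2C_0\partial$, and so $K(X)\le3C_0\partial$. Thus $\theta<1$. Suppose that $\theta>0$.

If $X\in\mathcal N_h$, then $X\wedge X'\in\mathcal N_{h-1}$ by definition. Also $X+X'\in\mathcal N_h$, since revealing all copies of $X'$ shows that $K(\pi((X+X')^{\wedge j}))\le K(\pi(X^{\wedge j}))$.

Take four independent copies of $X$, and apply \eqref{eq:chain} to $X_1+X_3$ and $X_2+X_4$. The label of their fibre is a function of the label of $(X_1\wedge X_2)+(X_3\wedge X_4)$. Using symmetry, we get
\[
2K(X+X')\le K(X^{*4})+K\big((X_1\wedge X_2)+(X_3\wedge X_4)\big)\;.
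\]
By \eqref{eq:chain}, $K(X\wedge X')=(2-\theta(X))K(X)$. So for $\theta(X)>0$ the last inequality reads
\[
\theta(X)\le\frac{\theta(X)}2\,\theta(X+X')+\Big(1-\frac{\theta(X)}2\Big)\,\theta(X\wedge X')\;.
\]
Call a sequence of variables \emph{extremal} if it lies eventually in each $\mathcal N_h$ and $\theta(X)\to\theta$ along it. Such a sequence exists. The two weights above have positive limits along it, and the two ratios on the right have upper limits at most $\theta$. Hence the sequences $X+X'$ and $X\wedge X'$ are extremal too. By induction, for fixed integers $a,b\ge0$,
\[
K\big((X^{*2^a})^{\wedge2^b}\big)/K(X)\longrightarrow\theta^a(2-\theta)^b\;.
\]
Apply \eqref{eq:growth} with $Y=X^{*2^a}$, $a\ge1$, and $j=2^b$. Convexity gives $K(Y)-K(X+Y)\le2^{1-a}K(X^{*2^{a-1}})$. In the limit,
\[
\theta^a(2-\theta)^b\le1+2^{b+1-a}\theta^{a-1}\;.
\]
Write $\theta=2^{1-v}$ with $v>1$, and take $b=\lfloor av\rfloor$. The right side is then at most $1+2/\theta$. Letting $a\to\infty$ gives $\theta(2-\theta)^v\le1$. With $x=2^{-v}\in(0,\frac12)$, this says that $\ln x\,\ln(1-x)\ge(\ln2)^2$.

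However, $\ln x\,\ln(1-x)$ is strictly increasing on $(0,\frac12]$. Its derivative has the sign of $(1-x)\ln(1-x)-x\ln x$, which is strictly concave on $[0,\frac12]$ and vanishes at both ends. This is a contradiction, so $\theta=0$.
\end{proof}

\subsection{Testing a sum against a spread density}

\begin{lem}[\bf Independent summands]\label{lem:ind}
For every $\delta>0$ there is $\eps\in(0,1)$ such that
\[
\E\log\Phi(A+B)\le\delta\big(K(A)+K(B)\big)
\]
for all independent random variables $A,B$ and all $(1-\eps)$-spread densities $\Phi$.
\end{lem}

\begin{proof}
We may assume $\delta\le1$. Take $h$ from Lemma~\ref{lem:ratio} for $\delta/4$, and put $J=2^h$. Let $X$ be one of $A,-A,B,-B$, chosen uniformly and labelled by the choice. Then $X$ is symmetric and $2K(X)=K(A)+K(B)$. Choose a subspace $W$ maximizing $K(\pi_W(X^{\wedge J}))-\frac12\codim W$. Comparison with $W=G$ gives $\codim W\le2JK(X)$.

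Fix a linear projection of $G$ onto $W$. Let $X_W$ be the image of $X$, as a variable in $W$, with $\pi_WX$ added to its label. Define $A_W$ and $B_W$ in the same way. For $W'\subseteq W$, the chain rule and the choice of $W$ give
\[
K(\pi_{W'}(X_W^{\wedge J}))=K(\pi_{W'}(X^{\wedge J}))-K(\pi_W(X^{\wedge J}))\le\tfrac12\dim(W/W')\;.
\]
So $X_W\in\mathcal N_h$, and $K(X_W+X_W')\le\frac\delta4K(X_W)\le\frac\delta4K(X)$. Four of the sixteen choices in $X+X'$ give $\pm(A+B)$. Therefore $K(A_W+B_W)\le\delta K(X)$, and
\[
D(A+B\,\|\,A+B+U_W)=\dim W-H(A+B\mid\pi_W(A+B))\le\delta K(X)\;.
\]
The mean of $\Phi$ on each coset of $W$ is at most $d^{\eps\codim W}$. By \eqref{eq:gibbs}, $\E\log\Phi(A+B)\le(\delta+2\eps J)K(X)$. Take $\eps=\delta/(2J)$.
\end{proof}

Let $\eps_0$ be the value of $\eps$ for $\delta=1/90$. To allow dependent summands, we use sifting, as in the work of Kelley and Meka~\cite{KM}.

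\begin{lem}[\bf Dependent summands]\label{lem:dep}
For jointly distributed $A,B$ and every $(1-\eps_0)$-spread density $\Phi$,
\[
\E\log\Phi(A+B)\le I(A;B)+\tfrac13K(B)+\tfrac1{30}\big(K(A)+K(A+B)\big)\;.
\]
\end{lem}

\begin{proof}
(1) Let $f$ be a probability density, and let $\phi$ be $(1-\eps_0)$-spread with $\|\phi\|_\infty\ge1$. We first show that
\begin{equation}\label{eq:L3}
\|f*\phi\|_3\le(\|f\|_\infty\|\phi\|_\infty)^{1/30}\;.
\end{equation}
Put $\Psi=f*\phi$, which is $(1-\eps_0)$-spread, and $\Omega=\E_G\Psi^3$. We may assume $\Omega\ge1$. Draw $(x,a_1,a_2,a_3)\in G^4$ with density $\Omega^{-1}\prod_if(a_i)\phi(x-a_i)$. Then $x$ has density $\Psi^3/\Omega$, so $0\le K(x)=3\E\log\Psi(x)-\log\Omega$.

Given $\zeta=(a_2-a_1,a_3-a_1)$, the density factorizes, and $a_1$ and $x-a_1$ are independent. The sum of their deficiencies given $\zeta$ is at most the deficiency of the whole tuple, which is at most $3\log(\|f\|_\infty\|\phi\|_\infty)$. Apply Lemma~\ref{lem:ind} to $\Psi$ for each $\zeta$, and average. This gives $\frac13\log\Omega\le\E\log\Psi(x)\le\frac1{30}\log(\|f\|_\infty\|\phi\|_\infty)$, which is \eqref{eq:L3}.

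(2) Put $\lambda=\E\log\Phi(A+B)$. We may assume $\lambda>0$, and \eqref{eq:gibbs} gives $\lambda\le K(A+B)$. Choose joint types of length $k\to\infty$ that converge to the law of $(A,B)$ and have the same support. Let $T_{AB}$ be the joint type class, and $T_A,T_B,T_{A+B}\subseteq G^k$ the induced type classes. Their sizes are $d^{k(H+o(1))}$, with $H$ the corresponding entropy.

Let $f$ and $g$ be the probability densities that are uniform on $-T_A$ and $T_B$. Let $\phi=\Phi^{\otimes k}1_{T_{A+B}}$. It is $(1-\eps_0)$-spread, and equals $d^{k(\lambda+o(1))}$ on its support. By H\"older's inequality,
\[
\frac{|T_{AB}|}{|T_A||T_B|}\,\|\phi\|_\infty\le\E_{G^k}[g\cdot(f*\phi)]\le\|g\|_{3/2}\,\|f*\phi\|_3\;.
\]
Use \eqref{eq:L3}, take logarithms, and divide by $k$. In the limit, $\lambda-I(A;B)\le\frac13K(B)+\frac1{30}(K(A)+\lambda)$.
\end{proof}

\subsection{Summing over scales}

For a random variable $A$, define
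\[
R(A)=\inf\big\{K(A)-\E\log\Phi(A):\ \Phi\text{ is $(1-\eps_0)$-spread}\big\}\;.
\]
If $\Phi$ is a probability density, the quantity in braces is the relative entropy of $A$ with respect to $\Phi$. Taking $\Phi=1$ shows that $R(A)\le\dim G$. For a labelled variable, $R$ is the average over the conditional laws.

\begin{lem}\label{lem:scales}
For a random variable $Y$, let $T_i=Y^{\wedge2^i}$. Then
\[
K(Y)\le5\sum_{i\ge0}2^{-i}R(T_i-T_i')\;.
\]
\end{lem}

\begin{proof}
Put $\Delta_i=K(T_i-T_i')$ and $R_i=R(T_i-T_i')$. By \eqref{eq:chain}, $K(T_{i+1})=2K(T_i)-\Delta_i$. Since $K(T_i)\le\dim G$, it follows that $K(Y)=\sum_{i\ge0}2^{-i-1}\Delta_i$.

Fix $i$, and write $T=T_i$ and $\kappa_j=K(T^{\wedge j})$. Let $\iota$ be the mutual information between $T-T'$ and $T'-T''$, given the three labels. The chain rule gives
\[
\Delta_i=2\kappa_1-\kappa_2\;,\qquad\Delta_{i+1}=2\kappa_2-\kappa_4\;,\qquad\iota=2\kappa_2-\kappa_1-\kappa_3\;.
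\]
By concavity $\kappa_4\le2\kappa_3-\kappa_2$, and so $\Delta_{i+1}\ge\Delta_i+2\iota$.

For each value of the labels, apply Lemma~\ref{lem:dep} to $A=T-T'$ and $B=T'-T''$, and optimize over $\Phi$. Each of $A$, $B$, and $A+B$ has average deficiency $\Delta_i$. Hence $\Delta_i-R_i\le\iota+\frac25\Delta_i$. Together these bounds give
\[
\Delta_{i+1}\ge\tfrac{11}5\Delta_i-2R_i\;.
\]
Multiply by $2^{-i-2}$ and sum. We obtain $K(Y)\ge\frac{11}{10}K(Y)-\frac12\sum_i2^{-i}R_i$.
\end{proof}

\begin{prop}\label{prop:inv}
Let $\nu$ be a $(1-\eps_0)$-spread distribution on $G$. For jointly distributed $X,Y$ in $G$, put $g=D(X\|\nu)+\max\{I(X;Y),I(X;X+Y)\}$. For every integer $h\ge1$,
\[
K(Y)\le20hg+10\cdot2^{-h}\dim G\;.
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:scales} to the law of $Y$ given $X=x$, and average over $x$. Conditioning does not decrease deficiency. So it suffices to bound the average $\bar R_i$ of the $i$-th value of $R$ by $4jg$, where $j=2^i$. We use this bound for $i<h$, and $\bar R_i\le\dim G$ for $i\ge h$.

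Let $Y_1,\dots,Y_{2j}$ be copies of $Y$ that are independent given $X$. Let $\zeta$ list the differences within $Y_1,\dots,Y_j$ and within $Y_{j+1},\dots,Y_{2j}$, and put $Q=Y_1-Y_{j+1}$. Then $\bar R_i$ is the value of $R$ for $Q$ with label $(X,\zeta)$. Let $\mu_\zeta$ be the conditional law $P_{X+Q|\zeta}$ convolved with the reflection of $\nu$. It is $(1-\eps_0)$-spread. By data processing,
\begin{align*}
\bar R_i&\le\E D(P_{Q|X,\zeta}\|\mu_\zeta)=I(X;Q\mid\zeta)+\E D(P_{Q|\zeta}\|\mu_\zeta)\\
&\le I(X;Q\mid\zeta)+\E D(P_{X,X+Q|\zeta}\,\|\,\nu\otimes P_{X+Q|\zeta})\\
&\le I(X;Q,\zeta)+D(X\|\nu)+I(X;X+Q,\zeta)\;.
\end{align*}
The pair $(Q,\zeta)$ is a function of $Y_1,\dots,Y_{2j}$. The pair $(X+Q,\zeta)$ is a function of $X+Y_1,\dots,X+Y_j,Y_{j+1},\dots,Y_{2j}$. In both lists the entries are independent given $X$, so their information about $X$ is subadditive. The total is at most $4jg$.
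\end{proof}

\subsection{Proof of the Fourier decay}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
(1) We first improve the spread parameter, in the manner of the flattening argument of Bourgain and Gamburd~\cite{BG}. Let $\nu_0$ be the convolution of $\mu$ with its reflection, and put $\varphi(k)=\log\sum_\xi\hat\nu_0(\xi)^k$. Let $f$ be the density of $\nu_0^{*k}$. It is even and $\gamma$-spread, and $\max f=d^{\varphi(k)}$. Put $\Omega=\E_G(f*f)^2=d^{\varphi(4k)}$ and $\tau=\varphi(k)-\varphi(4k)$.

Draw $(A,B,\zeta)$ with density $\Omega^{-1}f(A)f(A+\zeta)f(B)f(B+\zeta)$. Given $\zeta$, the variables $A$ and $B$ are independent, each with density $f(a)f(a+\zeta)/(f*f)(\zeta)$. Both $\zeta$ and $A-B$ have density $(f*f)^2/\Omega$. Let
\[
\lambda=\E\log f(A)\le\varphi(k)\;,\qquad\lambda'=\E\log(f*f)(\zeta)\ge\varphi(4k)\;,
\]
where the second bound is Jensen's inequality. Writing $K(\,\cdot\mid\zeta)$ for the deficiency with label $\zeta$, we have
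\[
2\lambda-\lambda'=K(A\mid\zeta)\ge K(A-B\mid\zeta)\ge K(A-B)=2\lambda'-\varphi(4k)\ge\varphi(4k)\;.
\]
Hence $K(A\mid\zeta)-K(A-B\mid\zeta)\le2\tau$. Also $\E D(P_{A|\zeta}\|\nu_0^{*k})=\lambda-\lambda'\le\tau$. Apply Lemma~\ref{lem:sub} and \eqref{eq:spread} for each $\zeta$, and average. This gives
\[
\gamma\varphi(4k)\le\gamma K(A\mid\zeta)\le(4C_0+1)\big(\varphi(k)-\varphi(4k)\big)\;.
\]
Since $\varphi(1)\le\dim G$, there is $k_0=k_0(d,\gamma)$ with $\varphi(k_0)\le\eps_0\dim G$. So every atom of $\nu=\nu_0^{*k_0}$ is at most $d^{-(1-\eps_0)\dim G}$. The same argument applies to each quotient of $\mu$, with the same $k_0$. Thus $\nu$ is $(1-\eps_0)$-spread.

(2) Put $\psi(k)=\log\sum_\xi\hat\nu(\xi)^k$, which is nonincreasing and at most $m$. Now let $f$ be the density of $\nu^{*k}$. Draw $(X,Y)$ with probability proportional to $\nu(x)f(y)f(x+y)$. This law is invariant under $(x,y)\mapsto(-x,x+y)$. So $X+Y$ has the law of $Y$, and $I(X;X+Y)=I(X;Y)$. With $\lambda=\E\log f(Y)$, the quantity $g$ of Proposition~\ref{prop:inv} is
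\[
g=D(P_{X,Y}\|\nu\otimes u_G)-K(Y)=2\lambda-\psi(2k+1)-K(Y)\;.
\]
Applying \eqref{eq:gibbs} to $f^2$ and to $f$ gives $2\lambda\le K(Y)+\psi(2k)$ and $\lambda\le K(Y)$. The first bound yields $g\le\psi(2k)-\psi(2k+1)$. The second, with $g\ge0$, yields $K(Y)\ge\psi(2k+1)$.

Put $\eta'=\frac12\log(1+\eta)$, and let $h\ge1$ be the least integer with $10\cdot2^{-h}m\le\eta'$. Proposition~\ref{prop:inv} gives
\[
\psi(2k+2)-\eta'\le\psi(2k+1)-\eta'\le\frac{20h}{20h+1}\big(\psi(2k)-\eta'\big)\;.
\]
Hence $\psi(k)\le2\eta'$ for some $k=O(h^2)$. Since $\hat\nu=|\hat\mu|^{2k_0}$, the theorem follows.
\end{proof}

\section{Exact decomposition into flats}\label{sec:exact}

From now on $(f*g)(y)=\sum_xf(x)g(y-x)$ on $V^n$. Let $\CF_k$ be the cone of nonnegative combinations of indicator functions of $k$-dimensional flats. We have $\CF_{k+1}\subseteq\CF_k$, and $\CF_k$ is stable under convolution with nonnegative functions.

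\begin{prop}[\bf One round]\label{prop:round}
There are constants $c,C>0$ such that, for every $n\ge1$, the convolution of at least $C\log^2(2n)$ block laws on $V^n$ belongs to $\CF_{\lceil cn\rceil}$.
\end{prop}

\subsection{Absorbing errors}

Part (1) of the next lemma is the analogue of the Pauli $\ell^1$ test for stabilizer states; see for example~\cite{LSW}.

\begin{lem}\label{lem:abs}
\leavevmode
\begin{enumerate}[(1)]
\item Let $f$ be a real function on a flat of dimension $k+1$. If its Fourier coefficients on that flat satisfy $\sum_{\xi\ne0}|\hat f(\xi)|\le\hat f(0)$, then $f\in\CF_k$.
\item If $f=g+e$ with $g\in\CF_{k+1}$ and $0\le e\le\frac12d^{-2n}f$ pointwise, then $f\in\CF_k$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By Fourier inversion, $d^{k+1}f(x)$ is a nonnegative constant plus the sum over $\xi\ne0$ of $|\hat f(\xi)|+\mathrm{Re}\big(\hat f(\xi)\chi(-\xi(x))\big)$. Each of these terms is nonnegative and constant on the cosets of $\ker\xi$.

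(2) We have $e\le d^{-2n}g$, so $f=g\cdot(1+h)$ with $0\le h\le d^{-2n}$. On each flat occurring in $g$, the function $1+h$ satisfies the hypothesis of (1), since there are at most $d^{2n}$ characters.
\end{proof}

The uncertainty principle lets us replace block laws by sets of our choosing.

\begin{lem}[\bf Reduction to sets]\label{lem:sets}
Let $\mathcal P$ be a family of nonempty subsets of $V^n$, such that every set with more than $d^{n/2}$ points contains a member of $\mathcal P$. Suppose that for all $A_1,\dots,A_M\in\mathcal P$, the function $f=1_{A_1}*\dots*1_{A_M}$ has a decomposition
\begin{equation}\label{eq:dec}
f=g+e\;,\qquad g\in\CF_{k+1}\;,\qquad0\le e\le\tfrac14d^{-2n}f\;.
\end{equation}
Then the convolution of any $32dM$ block laws belongs to $\CF_k$.
\end{lem}

\begin{proof}
Put $M'=32dM$ and $\mu=p_1*\dots*p_{M'}$. While the support of $p_i$ contains some $A\in\mathcal P$, subtract the largest multiple of $1_A$ that keeps the function nonnegative. Each step shrinks the support. We obtain $p_i=p_i'+p_i''$, where $p_i'$ is a nonnegative combination of indicators of members of $\mathcal P$, and $0\le p_i''\le p_i$ has a support $B_i$ with at most $d^{n/2}$ points.

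Expand $\mu$ accordingly. Decompositions of the form \eqref{eq:dec} are preserved by nonnegative combinations and by convolution with nonnegative functions. So the sum of the terms with at least $M$ factors $p_i'$ has such a decomposition.

At a point $y$, the other terms add up to at most $\sum\prod_ip_i(x_i)$. Here the sum is over tuples with $\sum_ix_i=y$ and with $x_i\notin B_i$ for fewer than $M$ indices. There are at most $\binom{M'}Md^{2nM}d^{nM'/2}$ such tuples, and $\binom{M'}M\le(96d)^M\le d^{8M}$. By Proposition~\ref{prop:unc}, their total weight is at most
\[
d^{\,8M+2nM+2n-nM'/2}\,\mu(y)\le\tfrac14d^{-2n}\mu(y)\;.
\]
Now Lemma~\ref{lem:abs}(2) applies to $\mu$.
\end{proof}

\subsection{Supports of polynomials}

We choose sets for which every representable sum has many representations. Fix $\alpha=\alpha(d)\in(0,1)$ so small that, for all $n$, the integer $r=\lfloor\alpha n\rfloor$ satisfies $\binom{2n+(d-1)r}{(d-1)r}\le d^{n/2}$. This is possible by the bound $\binom uv\le(3u/v)^v$. Let $\mathcal P_n$ be the family of supports of nonzero functions $V^n\to\Z_d$ given by polynomials of degree at most $(d-1)(2n-r)$.

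\begin{lem}\label{lem:poly}
Every subset of $V^n$ with more than $d^{n/2}$ points contains a member of $\mathcal P_n$. If $A_1,\dots,A_M\in\mathcal P_n$, then each nonzero value of $1_{A_1}*\dots*1_{A_M}$ is at least $d^{rM-2n}$.
\end{lem}

\begin{proof}
There are at most $d^{n/2}$ monomials of degree less than $(d-1)r$. So a larger set carries a nonzero function orthogonal to all of them, and Lemma~\ref{lem:rm}(1) gives the first claim.

Let $A_i$ be the support of $P_i$. The value of the convolution at $y$ is the size of the support of
\[
P_1(x_1)\cdots P_{M-1}(x_{M-1})\,P_M(y-x_1-\dots-x_{M-1})\;.
\]
This polynomial has $2n(M-1)$ variables and degree at most $(d-1)(2n-r)M$. Apply Lemma~\ref{lem:rm}(2).
\end{proof}

\subsection{Partition into boxes}

The first step of the next proof is a linear version of the density-restoring partition of G\"o\"os, Pitassi, and Watson~\cite{GPW}.

\begin{lem}\label{lem:box}
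Let $\gamma\in(0,1)$, and define $\beta>0$ by $(d/\gamma)^\beta=d^\gamma$. For nonempty $A_1,\dots,A_M\subseteq V^n$, the product $A_1\times\dots\times A_M$ can be partitioned into at most $\gamma^{-M}d^{6\gamma nM}$ boxes $B_1\times\dots\times B_M$. Each box comes with a subspace $W$ and subspaces $W_1,\dots,W_M\subseteq W$ such that:
\begin{enumerate}[(1)]
\item $B_i$ lies in a coset of $W_i$, and its uniform distribution is $\gamma$-spread in that coset;
\item $\sum_i\dim(W_i/(W_i\cap W'))\ge\beta M\dim(W/W')$ for every subspace $W'\subseteq W$.
\end{enumerate}
\end{lem}

\begin{proof}
Give a nonempty set $B$ in a coset of a subspace $E$ the weight $(|B||E|)^\gamma$. We first partition $B$ into sets as in (1), with subspaces contained in $E$, while multiplying the total weight by at most $1/\gamma$.

Let $T$ be the part of $B$ not yet removed. Choose a flat $F$ in the given coset that maximizes $|T\cap F|\,|F|^{-\gamma}$, and remove $T\cap F$. By maximality, the uniform distribution on $T\cap F$ is $\gamma$-spread in $F$, and $|F|^\gamma\le|E|^\gamma|T\cap F|/|T|$. So the removed set has weight at most $|E|^\gamma|T\cap F|\,|T|^{\gamma-1}$. The total weight is at most
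\[
|E|^\gamma\int_0^{|B|}x^{\gamma-1}\,dx=\gamma^{-1}(|B||E|)^\gamma\;.
\]

Give a box the weight $|W|^{\gamma M}\prod_i(|B_i||W_i|)^\gamma$, which is at least $1$. Start with $W=V^n$ and partition each $A_i$ as above. The resulting boxes satisfy (1) and have total weight at most $\gamma^{-M}d^{6\gamma nM}$.

Suppose a box violates (2) for some $W'$, and put $k_i=\dim(W_i/(W_i\cap W'))$. For each $i$ with $k_i\ge1$, split $B_i$ along the cosets of $W_i\cap W'$, and partition each nonempty part as above. This multiplies the total weight in coordinate $i$ by at most $d^{k_i}/\gamma\le(d/\gamma)^{k_i}$. Then replace $W$ by $W'$. Since
\[
(d/\gamma)^{\sum_ik_i}\le(d/\gamma)^{\beta M\dim(W/W')}=(|W|/|W'|)^{\gamma M}\;,
\]
the total weight of the boxes does not increase. Each such step lowers $\dim W$, so the process ends. The number of final boxes is at most their total weight.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
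(1) Let $n\ge n_0$, where $n_0=n_0(d)$ is large. Take $\gamma=\alpha/56$ and the corresponding $\beta$. For large $n_0$ we have $r\ge\alpha n/2$ and $1/\gamma\le d^{\gamma n}$, so Lemma~\ref{lem:box} produces at most $d^{rM/4}$ boxes. Choose $M=O(\log^2(2n))$ such that $M\ge24/\alpha$, $\beta M\ge1$, and Theorem~\ref{thm:mix} applies with $m=2n$, $q=\beta M$, and $1+\eta=2^\beta$.

Let $A_1,\dots,A_M\in\mathcal P_n$. The function $f=1_{A_1}*\dots*1_{A_M}$ is the sum over the boxes of $1_{B_1}*\dots*1_{B_M}$. Let $g$ be the contribution of the boxes with $\dim W\ge r/4$, and $e$ that of the others.

A box of the second kind has at most $d^{rM/4}$ points, so $e\le d^{rM/2}$. By Lemma~\ref{lem:poly},
\[
e\le d^{2n-rM/2}f\le\tfrac14d^{-2n}f\;.
\]

For a box of the first kind, translate $B_i$ into $W_i$, and let $\mu_i$ be its uniform distribution. Consider the restriction maps $W^*\to W_i^*$ between the dual spaces. Every subspace of $W^*$ is the annihilator of some $W'\subseteq W$. It has dimension $\dim(W/W')$, and its image in $W_i^*$ has dimension $\dim(W_i/(W_i\cap W'))$. So property (2) is the hypothesis of Lemma~\ref{lem:bl} with $q=\beta M$. By that lemma and Theorem~\ref{thm:mix},
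\[
\sum_{\xi\in W^*}\prod_i|\hat\mu_i(\xi|_{W_i})|\le\prod_i\Big(\sum_{\xi\in W_i^*}|\hat\mu_i(\xi)|^q\Big)^{1/q}\le(2^\beta)^{M/q}=2\;.
\]
The term $\xi=0$ equals $1$. By Lemma~\ref{lem:abs}(1), $\mu_1*\dots*\mu_M\in\CF_{\dim W-1}$. Hence \eqref{eq:dec} holds with $k=\lceil r/4\rceil-2$, which is at least $\alpha n/16$ for large $n_0$. Lemma~\ref{lem:sets} completes this case.

(2) For $n<n_0$ it suffices, after decreasing $c$, to reach $\CF_1$ with a bounded number of block laws. Let $2\le n<n_0$, and let $\mathcal P$ be the family of non-collinear triples. A set with more than $d^{n/2}\ge d$ points contains one. Among any $M$ such triples, at least $Md^{-4n}$ are translates of a single triple $\{0,y,y'\}$. The convolution powers of its uniform distribution converge to the uniform distribution on the plane spanned by $y$ and $y'$. There are finitely many triples to consider, so \eqref{eq:dec} holds with $k=1$ for a bounded $M$. Lemma~\ref{lem:sets} applies again.

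(3) The case $n=1$ is Lemma~\ref{lem:one} in the Appendix.
\end{proof}

\section{Finite-time central limit theorem}\label{sec:clt}

\subsection{States}

\begin{thm}[\bf Lagrangian decomposition]\label{thm:lag}
For every prime $d$ there is $C_d$ such that the convolution of at least $C_d\log^3(2n)$ block laws on $V^n$, with a common pattern, is a mixture of distributions $u_{y+L}$ with $L$ Lagrangian.
\end{thm}

\begin{proof}
A subspace of dimension $k$ contains an isotropic subspace of dimension $\lceil k/2\rceil$. So by Proposition~\ref{prop:round}, the convolution of the first $\lceil C\log^2(2n)\rceil$ laws is a mixture of distributions $u_{y+S}$, with $S$ isotropic and $\dim S\ge\max\{1,cn/2\}$.

Fix one component, and condition each remaining summand on its coset of $S^\perp$. The summands stay independent. By Lemma~\ref{lem:block}(3), after a translation their sum modulo $S$ is a mixture of translates of convolutions of block laws on $S^\perp/S\cong V^{n-\dim S}$. Suppose these convolutions have the asserted form. Adding $U_S$ turns a uniform distribution on a flat of $S^\perp/S$ into the uniform distribution on its preimage. The preimage of a Lagrangian subspace of $S^\perp/S$ is Lagrangian in $V^n$. So the full convolution has the asserted form.

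We repeat this until no qudits remain, where the claim is trivial. There are $O(\log(2n))$ rounds, and each uses $O(\log^2(2n))$ laws.
\end{proof}

\begin{thm}[\bf Finite-time central limit theorem for states]\label{thm:main}
For every prime $d$ there is $C_d$ such that every convolution of $N\ge C_d\log^3(2n)$ states on $n$ qudits, as in Definition~\ref{def:conv}, is a convex combination of pure stabilizer states. In particular, for $d\ge7$ and nonzero beam splitter parameters, $\boxtimes^N\rho$ is a stabilizer state for every $\rho$ and every such $N$.
\end{thm}

\begin{proof}
Let $\omega$ be the convolution. For odd $d$, some weight $b$ occurs at least $N/(d-1)$ times. Arrange inputs of that weight into $M=\lfloor N/(d(d-1))\rfloor$ groups of size $d$. Each group defines a block law $p_i$ with pattern $(b,\dots,b)$. The squares of the other weights still sum to $1$, so the other inputs have a convolution $\sigma$.

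For $d=2$, put $M=(N-1)/2$ and $\sigma=\rho_N$. Let $p_i$ be the block law of $\rho_{2i-1}^T$ and $\rho_{2i}$, and recall that $\Xi_{\rho^T}(\vec p,\vec q)=(-1)^{\vec p\cdot\vec q}\,\Xi_\rho(\vec p,\vec q)$.

In both cases \eqref{eq:weyl} gives $\omega=\Lambda_{p_1*\dots*p_M}(\sigma)$. Enlarge $C_d$ so that Theorem~\ref{thm:lag} applies. Then $\omega$ is a mixture of states $\Lambda_{u_{y+L}}(\sigma)$. The characteristic function of such a state is supported on $L$. So the state is diagonal in the joint eigenbasis of $\{w(x):x\in L\}$, which consists of pure stabilizer states.
\end{proof}

\subsection{Extremality of stabilizer states}

The weights in the next statement are unrestricted in size, so it uses the exactness of Theorem~\ref{thm:lag}.

\begin{cor}[\bf Stabilizer maximizers]\label{cor:ext}
Let $M\ge C_d\log^3(2n)$ be an integer. For every $n$-qudit state $\rho$ there is a random Lagrangian subspace $L$ with
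\[
\Pr[x\in L]\ge|\Xi_\rho(x)|^{2M}\quad\text{for all }x\in V^n\;.
\]
Consequently, for every $f:V^n\to[0,\infty)$, the maximum of $\sum_xf(x)|\Xi_\rho(x)|^{2M}$ over all states is attained at a pure stabilizer state.
\end{cor}

\begin{proof}
Let $p$ be the block law of $\rho,\rho$ with pattern $(1,-1)$, so that $\hat p=|\Xi_\rho|^2$. By Theorem~\ref{thm:lag}, $p^{*M}=\E\,u_{y+L}$. Taking Fourier transforms gives $|\Xi_\rho(x)|^{2M}=\E[\chi([y,x])1_L(x)]\le\Pr[x\in L]$. Finally, $1_L=|\Xi_\psi|^{2M}$ for a pure stabilizer state $\psi$ associated with $L$.
\end{proof}

\subsection{Channels}

In \cite{BGJ1} the convolution of channels is defined through Choi states, by $J_{\Lambda_1\boxtimes\Lambda_2}=J_{\Lambda_1}\boxtimes J_{\Lambda_2}$.

\begin{cor}[\bf Finite-time central limit theorem for channels]\label{cor:chan}
Let $d\ge7$, and let $\Lambda$ be an iterated beam splitter convolution, with nonzero parameters, of at least $C_d\log^3(4n)$ channels on $n$ qudits. Then $J_\Lambda$ is a stabilizer state. Hence $\Lambda\otimes\mathrm{id}$ maps stabilizer states to stabilizer states, for any number of ancillary qudits.
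\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to the Choi states, which have $2n$ qudits. Up to normalization, $(\Lambda\otimes\mathrm{id})(\sigma)$ is obtained from $J_\Lambda\otimes\sigma$ by projecting two registers onto the maximally entangled state. This is a postselected Weyl measurement, so it preserves stabilizer states.
\end{proof}

\section{Conclusion and open problems}

Repeated convolution removes all magic within $O(\log^3(2n))$ steps, whatever the inputs. After that time, the convergence in \eqref{eq:BGJ} takes place inside the set of stabilizer states. Three questions remain.

(1) What is the least number of inputs in Theorem~\ref{thm:main}? We have no lower bound that grows with $n$. A constant upper bound would prove the polynomial Bogolyubov conjecture, in the form of \cite[Conjecture 1]{HKL}.

\begin{prop}\label{prop:bog}
Suppose that, for some odd $N$ and all $n$, every convolution of $N$ states on $n$ qubits is a stabilizer state. Then for every $A\subseteq\Z_2^n$ of density $\delta>0$, the $2N$-fold sumset of $A$ contains a subspace of codimension at most $N\log_2(1/\delta)$.
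\end{prop}

\begin{proof}
Let $\omega$ be the convolution of $N$ copies of the uniform superposition over $A$. In the $Z$ basis, and also in the $X$ basis, the outcome distribution of $\omega$ is the $N$-fold convolution of that of the input. So the diagonal of $\omega$ is supported on the $N$-fold sumset $NA$, and $\omega$ has overlap at least $\delta^N$ with $|+\rangle^{\otimes n}$. Some pure stabilizer component of $\omega$ has at least this overlap. Its support is a flat $F\subseteq NA$, of density at least $\delta^N$ by Cauchy--Schwarz. Take the subspace $F+F$.
\end{proof}

(2) Does Theorem~\ref{thm:mix} hold for $q\ge C\log(2m)$? This would lower our bound to $O(\log^2(2n))$.

(3) The proof of Lemma~\ref{lem:ratio} passes to a limit, and we have not computed $C_d$. How does the best constant depend on $d$?

\section{Appendix}

\begin{lem}[\bf A single qudit]\label{lem:one}
The convolution of sufficiently many block laws on $V^1$, in terms of $d$ only, belongs to $\CF_1$.
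\end{lem}

\begin{proof}
For a line $L$ through the origin, put $\eps_i(L)=1-\max_yp_i(y+L)$. Since $p_i\le1/d$, the $\ell^1$ distance from $p_i$ to the uniform distribution on its heaviest coset of $L$ is $2\eps_i(L)$. Therefore
\begin{equation}\label{eq:off}
|\hat p_i(x)|\le2\eps_i(L)\quad\text{for }x\notin L\;.
\end{equation}
For nonzero $x\in L$, the character $y\mapsto\chi([y,x])$ separates the cosets of $L$. Two independent samples of $p_i$ lie in different cosets with probability at least $\eps_i(L)$. Therefore
\begin{equation}\label{eq:on}
1-|\hat p_i(x)|^2\ge\big(1-\cos(2\pi/d)\big)\,\eps_i(L)\quad\text{for }x\in L\setminus\{0\}\;.
\end{equation}

Suppose first that, for every $L$, fewer than $d$ indices have $\eps_i(L)\le(2d)^{-d}$. By \eqref{eq:on}, every nontrivial Fourier coefficient of the convolution decays geometrically with the number of factors. So Lemma~\ref{lem:abs}(1) applies once that number is large enough.

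Otherwise, after reordering, $\eps_i=\eps_i(L)\le(2d)^{-d}$ for one $L$ and for $i=1,\dots,d$. It suffices to show that $\mu=p_1*\dots*p_d$ lies in $\CF_1$. Put $\Pi=\eps_1\cdots\eps_{d-1}$. Each $p_i$ gives mass at least $\eps_i/d$ to two different cosets of $L$. By the Cauchy--Davenport theorem, a sum of $d-1$ two-element subsets of $\Z_d$ is all of $\Z_d$. So $\mu$ gives each coset mass at least $d^{1-d}\Pi$, and $\mu*u_L\ge d^{-d}\Pi$ pointwise. By \eqref{eq:off},
\[
\kappa:=\sum_{x\notin L}|\hat\mu(x)|\le d^2\,2^d\,\Pi\,(2d)^{-d}=d^{2-d}\,\Pi\;.
\]
With $u=d^{-2}$ the uniform distribution on $V^1$, write
\[
\mu=(\mu*u_L-\kappa u)+(\kappa u+\mu-\mu*u_L)\;.
\]
The first term is nonnegative and constant on the cosets of $L$. The second satisfies the hypothesis of Lemma~\ref{lem:abs}(1). Both lie in $\CF_1$.
\end{proof}

\end{document}
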